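# Two critical gradient bounds in Set Membership identification of nonlinear systems from noisy outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Set Membership method of Milanese and Novara identifies a regression function whose gradient has Euclidean norm at most $\gamma$, absorbing the noise on the regressors into an equation error. This paper asks how much can be gained by using the measurement model exactly. The inputs are known, and the $\nu$ past outputs in the regressor are measured with noise bounded by $\delta$. Suppose that $\gamma\ge3000/\sqrt\nu$ and that the true gradient has norm at most $1/\sqrt\nu$. Then, for all inputs, noise sequences and record lengths, every algorithm has a guaranteed normalized $L_p$ error of at least $\gamma\sqrt\nu\,\delta/1296$ on any box with sides at least $\delta$. If the regressors fill the box, the original estimate is therefore asymptotically optimal up to an absolute factor. The order $1/\sqrt\nu$ is sharp. An additional bound on the second derivatives, however loose, gives a different answer. For bounded experiments with i.i.d. noise whose support contains $\pm\delta$, the guaranteed error on the limit set of the regressors then tends to zero whenever $\gamma<\sqrt{3/(1-4^{-\nu})}$. An explicit example shows that this constant cannot be increased.

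*Keywords:* System identification; Nonlinear systems; Set estimate; Errors in variables; Radius of information; Model falsification

## 1. Introduction

Let a discrete time system be given by the regression
$$y^{t+1}=f_o(w^t),\qquad w^t=[y^t\ \dots\ y^{t-\nu+1}\ v^t]\in\mathbb R^n,\qquad t\ge1,\tag{1}$$
where $\nu\ge1$ and $v^t$ collects present and past inputs. The inputs are known, and the outputs are measured as $\tilde y^t=y^t+e^t$ with $|e^t|\le\delta$. About $f_o$ it is known only that its gradient has Euclidean norm at most $\gamma$.

Milanese and Novara (2004) rewrite such data as $\tilde y^{t+1}=f_o(\tilde w^t)+d^t$, where $\tilde w^t$ is the measured regressor, and bound each $d^t$ separately. For this description they obtain an estimate with minimal guaranteed error in every $L_p$ norm. The description loses information, since one sample $e^t$ enters $\nu+1$ equations. The question studied here is whether recovering this information improves the guaranteed error only by a bounded factor, or can drive it to zero.

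Convergence of Set Membership (SM) estimates under noise that reaches its bounds is known for linearly parametrized models with equation errors (Bai, Cho, & Tempo, 1998; Li, Yu, Conger, Kargin, & Wierman, 2023; Musavi, Guo, Dullerud, & Li, 2026). Huang, Roberts, and Calliess (2023) prove it for Lipschitz interpolation. In those results the regressors are exact. Cerone, Lasserre, Piga, and Regruto (2014) treat noisy regressors computationally, for parametric models.

The closest results on trajectory fitting are statistical. Lalley and Nobel (2006) remove small bounded noise from orbits of expansive maps. McGoff and Nobel (2020) prove that minimum risk fitting separates signal from noise for model families of zero entropy, and that families of positive entropy can fail by tracking the noise. That mechanism also underlies the negative results below. The main positive result, however, covers families of positive entropy and locates the point of failure exactly.

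Two different critical values of $\gamma$ are found.

1. For the gradient bound alone, the critical value is of order $1/\sqrt\nu$. If $\gamma\ge3000/\sqrt\nu$ and the true gradient has norm at most $1/\sqrt\nu$, no algorithm asymptotically improves on the estimate of Milanese and Novara by more than an absolute factor. This holds on every box with sides at least $\delta$ that the regressors fill (Theorem 3 and Corollary 1).

2. If the gradients are also equicontinuous, the critical value is exactly
$$\gamma_\nu\doteq\Big(\sum_{j=1}^\nu4^{-j}\Big)^{-1/2}=\sqrt{\frac3{1-4^{-\nu}}}>\sqrt3 .$$
Below it, every bounded experiment with sufficiently rich noise identifies $f_o$ on the limit set of the regressors, with no stability assumption (Theorem 1). Above it, there are systems for which one smooth wrong model explains every noise sequence forever (Theorem 2).

For large $\nu$ there is thus a range of $\gamma$ in which every wrong model is falsified in finite time, while the radius of information does not tend to zero.

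Section 2 formulates the problem, and Section 3 reduces convergence to a question on sign sequences. Sections 4 and 5 prove that $\gamma_\nu$ is critical. Section 6 gives the lower bound on the radius of information, and Section 7 compares the results on one system.

## 2. The SM problem with noisy outputs

The Euclidean norm is denoted by $\|\cdot\|$. Functions are defined on all of $\mathbb R^n$, since model trajectories may leave the region of interest.

*Prior assumptions on $f_o$:* $\ f_o\in\mathcal F(\gamma)\doteq\{f\in C^1(\mathbb R^n):\|f'(w)\|\le\gamma\ \ \forall w\}$.

*Prior assumptions on noise:* $\ |e^t|\le\delta$ for all $t\ge2-\nu$, where $\delta>0$.

**Definition 1** (*Exact Feasible Set*). $EFS^T$ is the set of $g\in\mathcal F(\gamma)$ for which there are $z^{2-\nu},\dots,z^{T+1}$ with $|z^t-\tilde y^t|\le\delta$ and
$$z^{t+1}=g(\zeta^t),\qquad\zeta^t\doteq[z^t\ \dots\ z^{t-\nu+1}\ v^t],\qquad t=1,\dots,T.$$

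These are exactly the systems that could have produced the data. Let $W\subset\mathbb R^n$ be bounded, of volume $|W|>0$, and let $\|\cdot\|_p$ be the $L_p(W)$ norm, $1\le p\le\infty$. The radius of a set $\mathcal S$ of functions is
$$r(\mathcal S)\doteq\inf_{\hat f}\sup_{g\in\mathcal S}\|g-\hat f\|_p .$$
The radius of information $r(EFS^T)$ is the least error that any algorithm can guarantee.

The prior assumptions give $|d^t|\le\varepsilon\doteq(1+\gamma\sqrt\nu)\delta$. The feasible set of Milanese and Novara (2004) is then
$$FSS^T\doteq\{g\in\mathcal F(\gamma):|\tilde y^{t+1}-g(\tilde w^t)|\le\varepsilon,\ t=1,\dots,T\}\supseteq EFS^T .$$
Its members lie between $\max_t(\tilde y^{t+1}-\varepsilon-\gamma\|w-\tilde w^t\|)$ and $\min_t(\tilde y^{t+1}+\varepsilon+\gamma\|w-\tilde w^t\|)$. Their estimate $f_c$ is the mean of these two bounds, so
$$|g(w)-f_c(w)|\le\varepsilon+\gamma\min_{t\le T}\|w-\tilde w^t\|,\qquad g\in FSS^T.\tag{2}$$
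If $f_o\in\mathcal F(\gamma_o)$ with $\gamma_o<\gamma$, both functions $f_o\pm(\gamma-\gamma_o)\sqrt\nu\,\delta$ belong to $FSS^T$. Hence, for every $T$,
$$r(FSS^T)\ge(\gamma-\gamma_o)\sqrt\nu\,\delta\,|W|^{1/p}.\tag{3}$$

The convergence results need the noise to explore its range.

**Definition 2** (*Rich experiment*). An infinite experiment is rich if $(w^t)$ is bounded and the following holds for every $N$. For each limit point $(\hat w^1,\dots,\hat w^N)$ of $(w^{s+1},\dots,w^{s+N})$ as $s\to\infty$, and each $\sigma\in\{\pm1\}^N$, there are times $s_i\to\infty$ with
$$w^{s_i+t}\to\hat w^t,\qquad e^{s_i+t+1}\to\delta\sigma_t,\qquad t=1,\dots,N.$$

A bounded experiment is almost surely rich if the noise is i.i.d., independent of $(w^t)$, and has $\pm\delta$ in its support. Indeed, fix $\sigma$, an integer $k$, and a rational open box visited infinitely often by $(w^{s+1},\dots,w^{s+N})$. Along visits at least $N$ steps apart, the events that the noise is within $1/k$ of $\delta\sigma$ are independent and have the same positive probability. Infinitely many of them occur, and only countably many such conditions are needed.

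Let $\Omega$ be the set of limit points of $(w^t)$.

**Definition 3** (*Resolved class*). An experiment resolves $\mathcal G\subseteq\mathcal F(\gamma)$ if, with $\sup\emptyset=0$,
$$\lim_{T\to\infty}\ \sup\{|g(w)-f_o(w)|:g\in\mathcal G\cap EFS^T,\ w\in\Omega\}=0 .$$

In this case $r(\mathcal G\cap EFS^T)\to0$ for every $W\subseteq\Omega$ and every $p$.

The negative results use only the signs of the noise. Put $I^t\doteq[y^t,y^t+\delta]$ if $e^t\ge0$, and $I^t\doteq[y^t-\delta,y^t]$ otherwise. Then
$$z^t\in I^t\ \Longrightarrow\ |z^t-\tilde y^t|\le\delta .\tag{4}$$

## 3. Unfalsified models and sign sequences

Given a function $g$ and points $\hat w^1,\dots,\hat w^N\in\Omega$, define
$$G_t(\xi)\doteq g(\hat w^t+[\xi\ 0])-f_o(\hat w^t),\qquad\xi\in\mathbb R^\nu .$$
A *solution* is a sequence $x_{1-\nu},\dots,x_N$ in $[-2\delta,2\delta]$ such that
$$x_t=G_t(X_{t-1})\quad(t=1,\dots,N),\qquad X_t\doteq[x_t\ \dots\ x_{t-\nu+1}].$$
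It *obeys* $\sigma\in\{\pm1\}^N$ if $\sigma_tx_t\ge0$ for $t=1,\dots,N$. Solutions describe the deviation of a model trajectory from the true one.

**Lemma 1.** *Suppose that a rich experiment does not resolve $\mathcal G$. Then there are a locally uniform limit $g$ of members of $\mathcal G$ and a constant $c>0$ with the following property. For every $N$, the points $\hat w^t\in\Omega$ can be chosen so that every $\sigma\in\{\pm1\}^N$ is obeyed by two solutions with $\|X_N-X'_N\|_\infty\ge c$.*

**Proof.** There are $T_k\to\infty$, $g_k\in\mathcal G\cap EFS^{T_k}$, and points of the compact set $\Omega$ at which $|g_k-f_o|$ stays bounded away from zero. The $g_k$ are $\gamma$-Lipschitz, and they are bounded at $w^1$ by Definition 1. A subsequence therefore converges locally uniformly to a $\gamma$-Lipschitz function $g$, and $g(w)\ne f_o(w)$ for some $w\in\Omega$.

Let $N'=N+\nu+1$. Choose a limit point $(\hat w^1,\dots,\hat w^{N'})$ as in Definition 2, with $\hat w^{N'}=w$. Given a sign sequence $\sigma$ of length $N'$, take the times $s_i$ of that definition, and indices $k_i\to\infty$ with $T_{k_i}\ge s_i+N'$. Let $z$ be a trajectory of $g_{k_i}$ as in Definition 1, and put $x^i_t=z^{s_i+t+1}-y^{s_i+t+1}$. Then $|x^i_t-e^{s_i+t+1}|\le\delta$ and
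$$x^i_t=g_{k_i}(w^{s_i+t}+[X^i_{t-1}\ 0])-f_o(w^{s_i+t}).$$
Any limit point of $(x^i)$ is thus a solution obeying $\sigma$.

Now take $\sigma$ of length $N$. Extend it once by $\nu+1$ plus signs and once by $\nu+1$ minus signs, and let $x,x'$ be corresponding solutions. Put $D=\|X_N-X'_N\|_\infty$ and $\kappa_1=\max(1,\gamma\sqrt\nu)$. For $N<t\le N'$ we have $x_t\ge0\ge x'_t$, so $|x_t|\le|x_t-x'_t|\le\kappa_1^{\nu+1}D$. Therefore
$$|g(w)-f_o(w)|=|G_{N'}(0)|\le|x_{N'}|+\kappa_1\|X_{N'-1}\|_\infty\le2\kappa_1^{\nu+2}D .$$
This bounds $D$ from below independently of $N$ and $\sigma$. □

The contractive case follows at once.

**Proposition 1.** *If $\gamma<1/\sqrt\nu$, every rich experiment resolves $\mathcal F(\gamma)$.*

**Proof.** For a $\gamma$-Lipschitz $g$, any two solutions satisfy $\|X_N-X'_N\|_\infty\le4\delta(\gamma\sqrt\nu)^{\lfloor N/\nu\rfloor}$. This tends to zero, so the conclusion of Lemma 1 cannot hold. □

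## 4. Falsification of smooth models

To follow arbitrary signs, a model should generate one bit per sample. The growth available to a smooth model is bounded below through the singular values of its Jacobian, as in the entropy inequality of Ruelle (1978). An entropy bound alone does not suffice, because an entry $x_t=0$ obeys both signs. The additional step is to show that negligible entries produce no growth.

In this section $\gamma<\gamma_\nu$, $g\in\mathcal F(\gamma)$, and $\Omega$ is compact. Choose $\lambda\in(1,2)$ with $\gamma\le\bar\gamma\doteq(\sum_{j=1}^\nu\lambda^{-2j})^{-1/2}$, and define
$$\beta_j\doteq\bar\gamma^2\sum_{i=1}^{\nu+1-j}\lambda^{-2i},\qquad|\xi|_*^2\doteq\sum_{j=1}^\nu\beta_j\xi_j^2 .$$
Then $1=\beta_1>\dots>\beta_\nu>\beta_{\nu+1}=0$ and $\bar\gamma^2+\beta_{j+1}=\lambda^2\beta_j$. Consequently the maps
$$F_t(\xi)\doteq[G_t(\xi)\ \xi_1\ \dots\ \xi_{\nu-1}],\qquad S\xi\doteq[0\ \xi_1\ \dots\ \xi_{\nu-1}]$$
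satisfy
$$|G_t(\xi)-G_t(\xi')|\le|F_t(\xi)-F_t(\xi')|_*\le\lambda|\xi-\xi'|_*,\qquad|S\xi|_*\le|\xi|_* .\tag{5}$$
Distances and singular values now refer to $|\cdot|_*$. The Jacobian of $F_t$ agrees with $S$ on a subspace of codimension at most one. Hence at most one of its singular values exceeds $1$, and that one is at most $\lambda$.

Let $B$ be the open unit ball of $|\cdot|_*$. For $\eta>0$ and bounded $K\subset\mathbb R^\nu$, put
$$\Phi(K)\doteq\mathrm{vol}(K+\eta B)/\mathrm{vol}(\eta B).$$
The function $\Phi$ is monotone and subadditive. It is additive on sets at least $2\eta$ apart, and it is at least $1$ on non-empty sets. Parts (i) and (ii) of the next lemma are classical and are proved for completeness.

**Lemma 2.** *Let $0<\theta<1$.*

(i) *If a linear map $A$ has singular values $s_i$, then $\Phi(AK)\le\Phi(K)\prod_i\max(1,s_i)$.*

(ii) *If every point of $K'$ is within $\theta\eta$ of a point of $K$, then $\Phi(K')\le(1+\theta)^\nu\Phi(K)$.*

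(iii) *There is $\eta_0>0$ such that, for all $\eta\le\eta_0$, $\hat w^t\in\Omega$ and $K\subseteq[-2\delta,2\delta]^\nu$,*
$$\Phi(F_t(K))\le\lambda(1+\theta)^{2\nu}\Phi(K).$$

**Proof.** Use orthonormal coordinates for $|\cdot|_*$.

(i) By the singular value decomposition, it suffices to multiply one coordinate by $s\ge0$. On each line parallel to that axis, $K+\eta B$ is a union of open intervals. The map multiplies their centers by $s$ and keeps their lengths. If $s\ge1$, the new union lies in the old one dilated by $s$. If $s\le1$, the intervals forming a component with midpoint $a$ move into the translate of that component with midpoint $sa$, so the total length does not increase. Integration over the lines gives the claim.

(ii) We have $K'+\eta B\subseteq(1+\theta)\big((1+\theta)^{-1}K+\eta B\big)$, and (i) applies.

(iii) Take a uniformly shifted grid of cubes $Q$ of side $2\eta/\theta$. A ball of radius $\eta$ meets on average at most $(1+\theta)^\nu$ cubes. Integrating over the centers in $K+\eta B$ shows that, for some shift,
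$$\sum_Q\Phi(K\cap Q)\le(1+\theta)^\nu\Phi(K).$$
The cubes have diameter $2\sqrt\nu\,\eta/\theta$, and $g'$ is uniformly continuous on bounded sets. For small $\eta$, uniformly in $\hat w^t$ and $K$, the map $F_t$ is therefore within $\theta\eta$, on $K\cap Q$, of its linearization at a point of $K\cap Q$. By (i) and (ii), $\Phi(F_t(K\cap Q))\le\lambda(1+\theta)^\nu\Phi(K\cap Q)$. Summing over $Q$ completes the proof. □

At scale $\eta$, call a number $x$ *large* if $|x|>6\eta$, *small* if $|x|\le\theta\eta$, and *intermediate* otherwise.

**Lemma 3.** *Let $\eta\le\eta_0$, $0\le s<N$ and $K_0\subseteq[-2\delta,2\delta]^\nu$. Consider the solutions with $X_s\in K_0$ that have at least $L$ large and at most $M$ intermediate entries among $x_{s+1},\dots,x_N$. The probability that a uniformly random $\sigma$ is obeyed by one of them is at most*
$$\Phi(K_0)\,(\lambda/2)^L\,(\lambda/\theta)^M\,(1+\theta)^{(2\nu+1)N}.$$

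**Proof.** Label a number by $+$ or $-$ if it is large with that sign, by $0$ if it is small, and by $\circ$ if it is intermediate. Give the labels the weights
$$\omega(\pm)=1/\lambda,\qquad\omega(0)=1,\qquad\omega(\circ)=\theta/\lambda .$$
For $K\subseteq[-2\delta,2\delta]^\nu$, let $K^b$ be the part of $K$ on which $G_t$ has label $b$.

By (5), the sets $K^+,K^-,K^0$ are at least $5\eta/\lambda>2\eta$ apart. Hence $\Phi(K^+)+\Phi(K^-)+\Phi(K^0)\le\Phi(K)$. On $K^0$ the map $F_t$ is within $\theta\eta$ of $S$, so Lemma 2(i) and (ii) give $\Phi(F_t(K^0))\le(1+\theta)^\nu\Phi(K^0)$, with no factor $\lambda$. Applying Lemma 2(iii) to the other three parts, we obtain
$$\sum_b\omega(b)\,\Phi(F_t(K^b))\le(1+\theta)^{2\nu+1}\Phi(K).\tag{6}$$

For a word $a$ of length $t-s$, let $K_a$ be the set of states $X_t$ of all solutions with $X_s\in K_0$ whose entries $x_{s+1},\dots,x_t$ have labels $a$. Then $K_{ab}\subseteq F_{t+1}(K_a^b)$. Let $\omega(a)$ be the product of the weights of the letters of $a$. Iterating (6), and using $\Phi\ge1$ on non-empty sets, gives
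$$\sum_{a:\,K_a\ne\emptyset}\omega(a)\le(1+\theta)^{(2\nu+1)N}\Phi(K_0),$$
where the sum is over words of length $N-s$.

A word with $l$ large and $i$ intermediate letters prescribes $l$ signs. These agree with $\sigma$ with probability
$$2^{-l}=\omega(a)(\lambda/2)^l(\lambda/\theta)^i .$$
Summing over the words with $l\ge L$ and $i\le M$ proves the lemma. □

The main result of this section can now be proved.

**Theorem 1.** *Let $\gamma<\gamma_\nu$. Every rich experiment resolves every class $\mathcal G\subseteq\mathcal F(\gamma)$ whose gradients are equicontinuous on bounded sets. In particular:*

(i) *it resolves the members of $\mathcal F(\gamma)$ satisfying any fixed bound on their second derivatives;*

(ii) *each $g\in\mathcal F(\gamma)$ that differs from $f_o$ somewhere on $\Omega$ lies outside $EFS^T$ for all large $T$.*

**Proof.** Suppose that $\mathcal G$ is not resolved, and take $g$ and $c$ from Lemma 1. By equicontinuity of the gradients, $g\in\mathcal F(\gamma)$. Choose successively a positive integer $A$, a number $\theta\in(0,1)$ and a positive integer $H$ such that
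$$\lambda^{2\nu^2}\Big(\frac\lambda2\Big)^A\le\frac\lambda2,\qquad\mu\doteq\frac\lambda2(1+\theta)^{(2\nu+2)(A+2)\nu}<1,\qquad\Big(\frac\lambda\theta\Big)^{1/H}\le1+\theta .$$
For a large integer $J$, put $N=(A+2)J\nu$ and divide $1,\dots,N$ into $(A+2)J$ blocks of length $\nu$. Define the scales
$$\eta_1=\tfrac1{13}\,c\sqrt{\beta_\nu/\nu}\ \lambda^{-2J\nu},\qquad\eta_i=\eta_1(\theta/6)^{i-1},\quad i=1,\dots,H .$$
For large $J$ they are all below $\min(\eta_0,\delta/3)$.

Fix $\sigma$ and take the two solutions of Lemma 1. We have $\sqrt{\beta_\nu}\|\xi\|_\infty\le|\xi|_*\le\sqrt\nu\|\xi\|_\infty$. Hence (5) gives $\|X_t-X'_t\|_\infty\ge13\eta_1$ for $N-2J\nu\le t\le N$. In each of the last $2J$ blocks, one of the two solutions therefore has an entry of modulus greater than $6\eta_1$. One solution, say $x$, has at least $J$ such entries, and they are large at every scale $\eta_i$.

The intermediate ranges $(\theta\eta_i,6\eta_i]$ are disjoint. Thus, at some scale $\eta_i$, at most $N/H$ of $x_1,\dots,x_N$ are intermediate. At that scale one of two cases occurs.

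(a) Each of the first $AJ$ blocks contains a large entry. Then $x$ is covered by Lemma 3 with $s=0$, $L=AJ$ and $K_0=[-2\delta,2\delta]^\nu$. Here
$$\Phi(K_0)\le(1+2\delta\sqrt\nu/\eta_H)^\nu\le C\lambda^{2J\nu^2}.$$

(b) One of the first $AJ$ blocks contains no large entry. Then $x$ is covered by Lemma 3 with $s$ at the end of that block, $L=J$ and $K_0=[-6\eta_i,6\eta_i]^\nu$. Here $\Phi(K_0)\le(1+6\sqrt\nu)^\nu\le C$.

In both cases $M=N/H$, and $C$ does not depend on $J$. Every $\sigma$ belongs to one of these $H(1+AJ)$ events, so
$$1\le CH(1+\theta)^{(2\nu+2)N}\Big[\lambda^{2J\nu^2}(\lambda/2)^{AJ}+AJ(\lambda/2)^J\Big]\le CH(1+AJ)\mu^J .$$
The right side tends to zero as $J\to\infty$, a contradiction. Claim (i) is a special case, and (ii) is the case $\mathcal G=\{g\}$. □

**Remark.** As $\nu\to\infty$, the relation between $\bar\gamma$ and $\lambda$ becomes $\lambda^2=1+\bar\gamma^2$, and $\lambda=2$ gives $\sqrt3$. The same relation links an unstable pole to the signal-to-noise ratio needed to stabilize it (Braslavsky, Middleton, & Freudenberg, 2007).

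## 5. Sharpness and regressors scaling

### 5.1. A smooth model that is never falsified

The construction spreads a scalar map of slope slightly above $2$ over all $\nu$ past outputs, which lowers the norm of its gradient.

**Theorem 2.** *Let $\gamma>\gamma_\nu$. There are $\rho>0$ and a $C^\infty$ function $g\in\mathcal F(\gamma)$, with bounded second derivatives, having the following property. In every experiment with $|y^t|\le\rho$ for all $t$, and for every admissible noise sequence,*
$$g\in EFS^T\quad\forall T,\qquad g(w^t)-f_o(w^t)\ge\delta/4\quad\forall t .$$

**Proof.** Choose $\lambda>2$ such that $Z\doteq\sum_{j=1}^\nu\lambda^{-2j}>\gamma^{-2}$. Let $a=3\delta/4$, and choose $0<\rho\le\delta/8$ with $2a/(a-\rho)<\lambda$. There is a smooth $h:\mathbb R\to[-a,a]$ with $|h'|\le\lambda$, equal to $a$ on $[-\rho,\rho]$ and to $-a$ outside $(-a,a)$. Let $h^{\circ j}$ be its $j$th iterate, and define
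$$g(w)=\sum_{j=1}^\nu\alpha_j\,h^{\circ j}(w_j),\qquad\alpha_j=\lambda^{-2j}/Z .$$
Then $\|g'\|^2\le\sum_j\alpha_j^2\lambda^{2j}=1/Z<\gamma^2$.

The map $h$ sends each of $[\rho,a]$ and $[-a,-\rho]$ onto $[-a,a]$. Working backwards from $T+1$, we can choose an orbit $z^{t+1}=h(z^t)$ that lies in the first interval when $e^t\ge0$ and in the second otherwise. Then $z^t\in I^t$. Moreover $h^{\circ j}(z^{t+1-j})=z^{t+1}$ for each $j$, so $g(\zeta^t)=z^{t+1}$. By (4), $g\in EFS^T$.

On $[-\rho,\rho]$ we have $h=a$ and $h^{\circ j}=-a$ for $j\ge2$. Since $\alpha_1\ge1-\lambda^{-2}>3/4$, it follows that $g(w^t)=a(2\alpha_1-1)\ge3\delta/8$. Finally, $f_o(w^t)=y^{t+1}\le\delta/8$. □

Such examples also exist with arbitrarily large outputs. Extend $h$ from $[-P/2,P/2]$ with any period $P\ge2\delta$. Consider $y^{t+1}=bu^t$ with $0<b^2\le\gamma^2-1/Z$, a binary input $u^t=\pm P/b$, and zero initial outputs. The model $g(w)+bu$ belongs to $\mathcal F(\gamma)$ and has the trajectory $y^t+z^t\in I^t$. It is never falsified, although its error at each $w^t$ is at least $3\delta/8$.

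### 5.2. Regressors scaling

Milanese and Novara (2004, Section 6.2) also use weighted bounds of the form $\sum_j\mu_j^{-2}(\partial f/\partial w_j)^2\le1$. If the output weights satisfy $\mu_1\ge\dots\ge\mu_\nu>0$, Theorem 1 holds when $\sum_{j\le\nu}\mu_j^24^{-j}<1$, and Theorem 2 holds when this sum exceeds $1$.

For Theorem 1, enlarge the weights by a common factor so that $\sum_{j\le\nu}\mu_j^2\lambda^{-2j}=1$ for some $\lambda\in(1,2)$, and use $\beta_j=\sum_{i=j}^\nu\mu_i^2\lambda^{-2(i-j+1)}$. These numbers decrease from $\beta_1=1$ and satisfy $\mu_j^2+\beta_{j+1}=\lambda^2\beta_j$, so (5) holds. For Theorem 2, take $\alpha_j$ proportional to $\mu_j^2\lambda^{-2j}$. The proofs are otherwise unchanged.

## 6. Lower bound on the radius of information

Without equicontinuity, models need not be nearly affine on any common scale. The next construction uses this freedom to store the future of the record in the low order digits of the model trajectory. An error correcting code spreads the information over a fixed fraction of the $\nu$ output coordinates, so that a gradient of order $1/\sqrt\nu$ suffices to read it.

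**Theorem 3.** *Let $f_o\in\mathcal F(1/\sqrt\nu)$ and $\gamma\ge3000/\sqrt\nu$. Let $W$ be a box whose first $\nu$ sides have length at least $\delta$. Then, for every input, every admissible noise sequence, every $T$ and every $p\in[1,\infty]$,*
$$r(EFS^T)\ge\frac{\gamma\sqrt\nu\,\delta}{1296}\,|W|^{1/p}.$$

**Proof.** Scaling all inputs and outputs by one factor preserves gradient bounds, so assume $\delta=9/8$. Put $m=\lceil\nu/2\rceil$, and write $\langle x\rangle=\|x\|/\sqrt m$ for $x\in\mathbb R^m$.

*Step 1: a code.* A ball of $\langle\cdot\rangle$-radius $1/21$ has volume at most $(\sqrt{2\pi e}/21)^m<5^{-m}$. The greedy argument of Gilbert (1952) therefore gives a map
$$\Gamma:(\mathbb Z/5\mathbb Z)^m\to[0,1]^m,\qquad\langle\Gamma(a)-\Gamma(a')\rangle\ge1/21\quad(a\ne a').$$

*Step 2: a clock.* Following Chu (1972), let $\vartheta_t$ be the fractional part of $t(t-m)/(2m)$, and put $\psi^t=\frac58\vartheta_t$. This sequence has period $m$.

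If $m$ does not divide $l$, then $\vartheta_{t+l}-\vartheta_t\equiv tl/m+\text{const}\pmod 1$. Hence $|\exp(2\pi\mathrm i(\vartheta_{t+l}-\vartheta_t))-1|^2$ has mean $2$ over any $m$ consecutive times. For $|x|<1$ we have
$$\operatorname{dist}(\tfrac58x,\mathbb Z)\ge\tfrac58\operatorname{dist}(x,\mathbb Z)\ge\tfrac5{16\pi}|\exp(2\pi\mathrm ix)-1| .$$
Thus, over any $m$ consecutive times,
$$\big\langle\operatorname{dist}(\psi^{t+l}-\psi^t,\mathbb Z)\big\rangle\ge\frac{5\sqrt2}{16\pi}>0.14 .\tag{7}$$

*Step 3: a trajectory.* The interval $I^t$ has length $9/8$. For $2-\nu\le t\le T+1$ there is thus an integer $q^t$ with $q^t+\psi^t+[0,\frac18]\subseteq I^t$. Put $q^t=0$ at all other times.

Divide time into the blocks $B_i=\{im,\dots,im+m-1\}$, and let $a_i=(q^t\bmod5)_{t\in B_i}$. Define
$$(\chi^t)_{t\in B_i}=\frac18\cdot\frac{42}{43}\sum_{k\ge0}43^{-k}\,\Gamma(a_{i+1+k}),\qquad z^t=q^t+\psi^t+\chi^t .\tag{8}$$
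Then $\chi^t\in[0,\frac18]$. Throughout the record, $z^t\in I^t$ and $z^t\in\mathbb Z+[0,\frac34]$.

*Step 4: the Lipschitz inequality.* For $1\le t,\tau\le T$, put $D=|z^{t+1}-z^{\tau+1}|$ and $R=\|\zeta^t-\zeta^\tau\|$. We claim that
$$D\le2615\,R/\sqrt\nu .\tag{9}$$
Since $|z^t-y^t|\le\delta$ and $f_o\in\mathcal F(1/\sqrt\nu)$,
$$D\le2\delta+(R+2\delta\sqrt\nu)/\sqrt\nu=4.5+R/\sqrt\nu .$$
If $D\ge4.8$, this gives $D\le16R/\sqrt\nu$. Assume from now on that $D<4.8$. It suffices to show that $D\le43^2R/\sqrt m$, because $m\ge\nu/2$ and $43^2\sqrt2<2615$.

Suppose first that $t\not\equiv\tau\pmod m$. Comparing the $m$ most recent outputs and using (7), we get $R/\sqrt m\ge0.14-\frac18=0.015$. Hence $D\le320R/\sqrt m$.

Suppose next that $t\equiv\tau\pmod m$, with $t+1\in B_i$ and $\tau+1\in B_{i'}$. The clock terms then cancel. If $a_i=a_{i'}$, we must have $q^{t+1}=q^{\tau+1}$, since otherwise $D\ge5-\frac18>4.8$. In particular, $D=0$ if $a_{i+k}=a_{i'+k}$ for all $k\ge0$. Otherwise, let $k\ge0$ be the first index at which they differ. Then
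$$D\le43^{1-k}/8 .$$
For $k=0$ this follows from $D<4.8$, and for $k\ge1$ it follows from (8).

Since $2m-1\le\nu$, the regressors $\zeta^t$ and $\zeta^\tau$ contain the whole blocks $B_{i-1}$ and $B_{i'-1}$, in the same positions. There, corresponding entries differ by an integer plus a difference of values of $\chi$. Adding an integer cannot reduce the modulus of a number in $[-\frac18,\frac18]$. By (8) and Step 1,
$$\frac R{\sqrt m}\ge\frac18\cdot\frac{42}{43}\,43^{-k}\Big(\frac1{21}-\frac1{42}\Big)=\frac{43^{-k-1}}8 .$$
Thus $D\le43^2R/\sqrt m$, which proves (9).

*Step 5: two distant feasible models.* By (9), the extension of McShane (1934),
$$g_0(w)=\min_{1\le t\le T}\big(z^{t+1}+2615\,\|w-\zeta^t\|/\sqrt\nu\big),$$
satisfies $g_0(\zeta^t)=z^{t+1}$. The function
$$\varphi(w)=\frac1\nu\sum_{j=1}^\nu\operatorname{dist}\big(w_j,\mathbb Z+[0,\tfrac34]\big)$$
is $1/\sqrt\nu$-Lipschitz and vanishes at every $\zeta^t$. Each distance has integral $1/64$ over a period, and so has mean at least $1/128$ on any interval of length at least $1$. Hence $\|\varphi\|_p\ge|W|^{1/p}/128$.

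Let $\kappa=\gamma\sqrt\nu\ge3000$ and $g_\pm=g_0\pm\kappa\varphi/9$. Both functions take the value $z^{t+1}$ at $\zeta^t$. Their Lipschitz constants are at most $(2615+\kappa/9)/\sqrt\nu<\gamma$.

Mollify $g_\pm$, and restore the values at the finitely many points $\zeta^t$ by adding multiples of fixed smooth bumps. These multiples tend to zero with the mollification radius, so the resulting functions eventually belong to $\mathcal F(\gamma)$. By (4) they belong to $EFS^T$, and they converge uniformly to $g_\pm$. Therefore
$$r(EFS^T)\ge\tfrac12\|g_+-g_-\|_p\ge\frac\kappa{1152}|W|^{1/p}=\frac{\kappa\delta}{1296}|W|^{1/p}.\qquad\square$$

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $W\subseteq\Omega$. Then, for all large $T$,*
$$\sup_{g\in FSS^T}\|g-f_c\|_p\le2600\ r(EFS^T).$$

**Proof.** The regressors become dense in the compact closure of $W$, and $\|\tilde w^t-w^t\|\le\delta\sqrt\nu$. By (2), the upper limit of the left side is at most $(1+2\kappa)\delta|W|^{1/p}$. Theorem 3 concludes the proof, since $1296(2+1/3000)<2600$. □

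## 7. Example

Consider $y^{t+1}=bu^t$ with $0<b<1/\sqrt\nu$, identified with $\nu$ past outputs and $v^t=u^t$. Let the input be i.i.d. uniform on $[-U,U]$ with $bU\ge\delta$. Let the noise be i.i.d. uniform on $[-\delta,\delta]$ and independent of the input. Almost surely the experiment is rich and $\Omega=[-bU,bU]^\nu\times[-U,U]$.

Take $W=\Omega$ and $\gamma>b$. By (3), $r(FSS^T)$ never tends to zero. The exact feasible set behaves as follows.

| Prior assumptions | Radius of information | Source |
|---|---|---|
| $\gamma<1/\sqrt\nu$ | tends to zero | Proposition 1 |
| $\gamma\ge3000/\sqrt\nu$ | eventually at least $r(FSS^T)/2600$ | Corollary 1 |
| $\gamma<\gamma_\nu$, with any bound on second derivatives | tends to zero | Theorem 1 |

The first two rows show that the order $1/\sqrt\nu$ in Theorem 3 is sharp. The ranges of $\gamma$ in the last two rows overlap for large $\nu$, for instance at $\gamma=\sqrt3$ when $\nu\ge3\cdot10^6$. There, by Theorem 1(ii), every member of $\bigcap_TEFS^T$ equals $f_o$ on $W$, yet the radii of these nested sets stay bounded away from zero.

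## 8. Conclusions

With known inputs and noisy outputs, the value of the information discarded by the equation error description depends on the prior assumptions. Under the gradient bound alone, and in the setting of Corollary 1, it is worth at most an absolute factor once $\gamma\ge3000/\sqrt\nu$. With any additional bound on the second derivatives, it yields vanishing error on the limit set of every rich experiment for $\gamma<\gamma_\nu$. This constant is sharp and exceeds $\sqrt3$ for every order.

The lower bounds concern guaranteed errors, and do not apply to statistical estimators that exploit the noise distribution. The constant $3000$ has not been optimized, so the first critical value is determined only up to an absolute factor. Its exact value, the boundary case $\gamma=\gamma_\nu$, and the rate of convergence in Theorem 1 are not settled here.
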